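# CHARACTERIZING UNIFORM WEAK SHARP MINIMA FOR PIECEWISE LINEAR MULTIOBJECTIVE OPTIMIZATION WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise linear multiobjective problems ordered by an arbitrary closed convex pointed cone, Hu, Yang and Zheng gave sufficient conditions for uniform bounded and uniform global weak sharp minima, assuming convex-likeness and convexity, respectively. We remove both assumptions and give necessary and sufficient conditions. Uniform bounded weak sharp minima with respect to all Pareto optimal values hold if and only if the set of these values is closed and the solution mapping is inner semicontinuous on it. The global property holds if and only if an inner semicontinuity condition at infinity is also satisfied. For every such problem we identify the Pareto optimal values near which bounded uniformity fails and prove that they form a nowhere dense subset of the Pareto optimal value set. If that set is closed or the cone is polyhedral, the constant on bounded sets decays at most linearly as the exceptional values are approached, and this order is sharp. The proofs rest on an error bound over complements of finite unions of convex sets.

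**Key words.** Multiobjective optimization, uniform weak sharp minima, ordering cone, reverse convex set, error bound.

**AMS subject classifications.** 49K40, 90C29, 90C31

## 1. Introduction and main results

A scalar optimization problem has weak sharp minima when the excess of the objective over its optimal value controls the distance to the solution set linearly [4]. A multiobjective problem has many optimal values, so one can ask for such an estimate at each of them, with a common constant.

Let $X$ be a normed space. A *polyhedron* is a finite intersection of closed half-spaces. A function on $X$ is *piecewise linear* if $X$ is a finite union of polyhedra on each of which it agrees with a continuous affine function. Let $f:X\to\mathbb R^n$ have piecewise linear components, let $\varphi_1,\dots,\varphi_k:X\to\mathbb R$ be piecewise linear, and let $C\subset\mathbb R^n$ be a closed convex pointed cone, possibly with empty interior. We consider

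$$C\text{-}\min f(x)\quad\text{subject to}\quad \varphi_1(x)\le0,\dots,\varphi_k(x)\le0. \tag{P}$$

Write $\Omega$ for the feasible set and

$$V:=\{y\in f(\Omega): f(\Omega)\cap(y-C)=\{y\}\}$$

for the set of Pareto optimal values. If $\operatorname{int}C\neq\emptyset$, the set of weak Pareto optimal values is $V_w:=f(\Omega)\setminus(f(\Omega)+\operatorname{int}C)$. For $x\in X$ and $y\in\mathbb R^n$, put

$$p(x):=\sum_{j=1}^k[\varphi_j(x)]_+,\qquad \rho(x,y):=d(y-f(x),C)+p(x),$$

$$S(y):=\{x\in X:\rho(x,y)=0\}=\Omega\cap f^{-1}(y-C).$$

For $y\in V$, the set $S(y)=\Omega\cap f^{-1}(y)$ consists of the Pareto solutions with value $y$. The closed unit balls of $X$ and $\mathbb R^n$ are $B_X$ and $B$, and $d(\cdot,\emptyset)=+\infty$.

Estimates for the distance to the whole set of (weak) Pareto solutions were obtained in [5] for linear problems and in [18, 19, 20] for piecewise linear ones. See [11] for recent Hölder-type estimates with semialgebraic data. The following uniform notions are due to Hu, Yang and Zheng [10].

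**Definition 1.1.** Let $A\subset f(\Omega)+C$. Problem (P) has *uniform global weak sharp minima on $A$* if there is $\kappa>0$ such that

$$\kappa\, d(x,S(y))\le\rho(x,y) \tag{1.1}$$

for all $x\in X$ and $y\in A$. It has *uniform bounded weak sharp minima on $A$* if for each $r>0$ there is $\kappa>0$ such that (1.1) holds for all $x\in rB_X$ and $y\in A\cap rB$.

To our knowledge, the strongest results on these notions are those of [10]. For $C=\mathbb R^n_+$, the bounded property on a finite union of polyhedra $A\subset V_w$ is equivalent to inner semicontinuity of $S$ on $A$ [10, Theorem 3.4]. For a general cone, that paper assumes that $f$ is $C$-convex-like on $\Omega$, which means that $f(\Omega)+C$ is convex, and reduces (P) to a problem with a polyhedral cone [10, Theorem 4.1]. Under this assumption $V$ is a finite union of polyhedra, inner semicontinuity of $S$ on $V$ implies the bounded property, and the bounded property always holds off a small subset of $V$ [10, Theorem 4.2]. The global property is obtained when $f$ is $C$-convex and the $\varphi_j$ are convex [10, Theorem 4.3].

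Without convex-likeness, inner semicontinuity on $V$ is no longer sufficient (Example 3.1). Moreover, the bounded property can hold although no polyhedral cone has the same Pareto optimal values (Example 3.2), so a different method is needed. Ours uses the fact that the complement of $V$ is always a finite union of convex sets.

In Section 2 we prove an error bound for piecewise linear functions over the closure of any set with this property. In Section 3 we prove our main result (Theorem 3.6), which makes no convexity assumption on $f$ or the $\varphi_j$:

*(P) has uniform bounded weak sharp minima on $V$ if and only if $V$ is closed and $S$ is inner semicontinuous on $V$.*

We also determine the values near which uniformity fails and show that they are nowhere dense in $V$ (Theorem 3.7). When $V$ is closed or $C$ is polyhedral, we give the sharp order of the constant near them (Theorem 3.5). In Section 4 we characterize the global property (Theorem 4.1). The results of [10] contain no such characterization even for $C=\mathbb R^n_+$. When $C$ is polyhedral, both characterizations also apply to $V_w$.

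Several ingredients have precedents. Lemma 2.1 is essentially due to Keller and Perles [12]. The good behavior of reverse convex constraints is familiar from the theory of constraint qualifications [1, 2]. The minimization argument in Proposition 2.4 is of Ekeland's type [7]. Lipschitz properties of polyhedral multifunctions go back to Robinson [15], and the passage from inner semicontinuity to Lipschitz continuity on a *convex* domain is known from [8, 16]. Here the domain need not be convex, polyhedral or closed.

## 2. Complements of finite unions of convex sets

In this section $E$ is a finite-dimensional normed space, and a *flat* is an affine subspace of $E$.

**Definition 2.1.** A set $A\subset E$ is *finitely reverse convex* if $A=E\setminus\bigcup_{j=1}^mU_j$ for some convex sets $U_1,\dots,U_m$.

The $U_j$ need not be open or closed. The class contains all polyhedra and is stable under finite intersections, finite unions and affine preimages. Fix such a set $A$. For a flat $L$, put

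$$A_L:=L\setminus\bigcup_{j=1}^m\operatorname{cl}(U_j\cap L).$$

This is a subset of $A$ that is open in $L$. The next lemma is essentially contained in [12, Theorem 1.6 and its proof]; we include a short argument.

**LEMMA 2.1.** *There is a finite family $\mathcal L$ of flats such that $\operatorname{cl}A=\bigcup_{L\in\mathcal L}\operatorname{cl}A_L$.*

*Proof.* We show by induction on $\dim L$ that, for every flat $L$, the set $A\cap L$ is covered by finitely many sets $\operatorname{cl}A_{L'}$. Taking $L=E$ then proves the lemma. If $\dim L=0$, then $A\cap L=A_L$.

In general, write $D_j:=\operatorname{cl}(U_j\cap L)$. For $z\in A\cap L$, let $J:=\{j:z\in D_j\}$ and $D_J:=L\cap\bigcap_{j\in J}D_j$.

Suppose that $D_J$ has an interior point $q$ relative to $L$. Then $z+t(z-q)\notin D_j$ for $j\in J$ and $t>0$, since otherwise the line segment principle [17, Theorems 6.1 and 6.3] would give $z\in U_j$. For small $t$, the point $z+t(z-q)$ also avoids the closed sets $D_j$ with $j\notin J$. Hence $z\in\operatorname{cl}A_L$.

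Otherwise $z$ lies in $\operatorname{aff}D_J$, a flat of dimension less than $\dim L$. Only finitely many such flats arise, and the induction hypothesis applies to each. $\square$

**LEMMA 2.2.** *The set $\operatorname{cl}A$ has a finite partition such that, whenever $z$ and $q$ lie in the same class, $z+t(z-q)\in\operatorname{cl}A$ for all sufficiently small $t>0$.*

*Proof.* Label each $z\in\operatorname{cl}A$ by a pair $(L,J)$, where $L\in\mathcal L$ is chosen with $z\in\operatorname{cl}A_L$ and $J:=\{j:z\in\operatorname{cl}(U_j\cap L)\}$. The classes are the sets of points with a common label.

Let $z$ and $q$ have the label $(L,J)$, and put $D_j:=\operatorname{cl}(U_j\cap L)$. Take $z_i\in A_L$ with $z_i\to z$, and take $\eta>0$ with $d(z,D_j)\ge\eta$ for all $j\notin J$. Fix $t>0$ with $t\|z-q\|<\eta$, and set $w_i:=z_i+t(z_i-q)\in L$.

For $j\in J$, the convex set $D_j$ contains $q$ but not $z_i$, so it does not contain $w_i$. For $j\notin J$, we have $w_i\notin D_j$ when $i$ is large, because then $\|w_i-z\|<\eta$. Thus $w_i\in A_L$ for large $i$, and the limit $z+t(z-q)$ belongs to $\operatorname{cl}A$. $\square$

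For the rest of this section, let $Z:=\operatorname{cl}A$ and let $\psi:E\to\mathbb R_+$ be piecewise linear.

**LEMMA 2.3.** *There are $\delta_0,M_0>0$ with the following property. For each $z\in Z$ with $0<\psi(z)\le\delta_0$, there is $v\in E$ with $\|v\|\le M_0(1+\|z\|)$ such that*

$$z+tv\in Z\quad\text{and}\quad\psi(z+tv)=\psi(z)-t\qquad\text{for all sufficiently small }t>0.$$

*Proof.* The hyperplanes describing the pieces of $\psi$ divide $E$ into finitely many relatively open convex cells, on each of which $\psi$ is affine. Refine the partition of Lemma 2.2 by these cells. In each resulting class on which $\psi\not\equiv0$, fix one point $q$ with $\psi(q)>0$. Choose $\delta_0>0$ so that $\psi(q)\ge2\delta_0$ for these finitely many points.

Let $z\in Z$ satisfy $0<\psi(z)\le\delta_0$. Let $q$ be the point fixed in its class, and set

$$v:=\frac{z-q}{\psi(q)-\psi(z)}.$$

For small $t>0$, the point $z+tv$ lies in $Z$ by Lemma 2.2. It also lies in the cell containing $z$ and $q$, so $\psi(z+tv)=\psi(z)-t$. Finally, $\|v\|\le(\|z\|+\|q\|)/\delta_0$. $\square$

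The following error bound also controls an auxiliary function $g$, which will later be the distance to a solution set.

**PROPOSITION 2.4.** *There are $\delta,M>0$ with the following property. Let $z_0\in Z$ satisfy $\psi(z_0)\le\delta$, and put*

$$R:=M(1+\|z_0\|)\psi(z_0),\qquad Z_0:=\{z\in Z:\|z-z_0\|\le R\}.$$

*Let $g:Z_0\to\mathbb R$ be upper semicontinuous. Suppose that, for some $\ell\ge0$ and every $z\in Z_0$,*

$$g(z')\ge g(z)-\ell\|z'-z\|\qquad\text{for all }z'\in Z_0\text{ sufficiently close to }z. \tag{2.1}$$

*Then some $z^*\in Z_0$ satisfies $\psi(z^*)=0$ and $g(z_0)\le g(z^*)+\ell R$. In particular, taking $g=0$, the function $\psi$ has a zero in $Z_0$.*

*Proof.* Set $M:=2M_0$, $\delta:=\min\{\delta_0,1/M\}$ and $\mu:=M(1+\|z_0\|)$. Then $R\le1+\|z_0\|$, so $M_0(1+\|z\|)\le\mu$ on $Z_0$. The set

$$N:=\bigl\{z\in Z_0:\ \|z-z_0\|\le\mu(\psi(z_0)-\psi(z)),\quad g(z_0)-g(z)\le\ell\mu(\psi(z_0)-\psi(z))\bigr\}$$

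contains $z_0$. It is compact because $g$ is upper semicontinuous. Let $z^*$ minimize $\psi$ over $N$.

Suppose that $\psi(z^*)>0$. Take $v$ from Lemma 2.3 at $z^*$, so that $\|v\|\le\mu$. For small $t>0$, the point $z_t:=z^*+tv$ lies in $Z$, satisfies $\psi(z_t)=\psi(z^*)-t$, and obeys

$$\|z_t-z_0\|\le\mu(\psi(z_0)-\psi(z^*))+\mu t=\mu(\psi(z_0)-\psi(z_t))\le R.$$

Thus $z_t\in Z_0$, and (2.1) gives $g(z_t)\ge g(z^*)-\ell\mu t$ for small $t$. Hence $z_t\in N$, which contradicts the choice of $z^*$. Therefore $\psi(z^*)=0$, and the second inequality defining $N$ completes the proof. $\square$

## 3. Uniform bounded weak sharp minima

The descriptions of $f$ and the $\varphi_j$ involve finitely many continuous linear functionals. Let $X_0$ be their common kernel. The data are constant on cosets of $X_0$, and $S(y)+X_0=S(y)$. Hence $\rho(x,y)$ and $d(x,S(y))$ are unchanged on passing to the finite-dimensional space $X/X_0$ with the quotient norm. The quotient map does not increase norms and sends open balls onto open balls. We may therefore assume in all remaining proofs that $\dim X<\infty$. Then $f(\Omega)$ is a finite union of polyhedra, and so it is closed. Norms on products with $X$ are sum norms.

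For a multifunction $T:\mathbb R^n\rightrightarrows X$ and a set $A\subset\mathbb R^n$, define

$$\Sigma(T,A):=\{\bar y\in\operatorname{cl}A:\ d(x,T(y_i))\not\to0\text{ for some }x\in T(\bar y)\text{ and some sequence }A\ni y_i\to\bar y\},$$

and write $\Sigma(A):=\Sigma(S,A)$. We say that $S$ is *inner semicontinuous on $A$* if $A\cap\Sigma(A)=\emptyset$.

**Definition 3.1.** A nonempty finitely reverse convex set $A\subset\mathbb R^n$ is *admissible* if either $A\subset V$, or $C$ is polyhedral and $A\subset f(\Omega)+C$.

Statements about $V$ or $V_w$ are made under the assumption that the set concerned is nonempty.

**LEMMA 3.1.** (i) *The set $V$ is admissible. If $C$ is polyhedral and has nonempty interior, then $V_w$ and every nonempty finite union of polyhedra in $V_w$ are admissible.*

(ii) *If $A\subset V$, then $\operatorname{cl}A\setminus V\subset\Sigma(A)$. Consequently, $\Sigma(V)=\emptyset$ if and only if $V$ is closed and $S$ is inner semicontinuous on $V$.*

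*Proof.* Write $f(\Omega)=\bigcup_\nu Y_\nu$ with finitely many polyhedra $Y_\nu$. Then

$$V=f(\Omega)\setminus\bigcup_\nu\bigl(Y_\nu+(C\setminus\{0\})\bigr),\qquad V_w=f(\Omega)\setminus\bigcup_\nu(Y_\nu+\operatorname{int}C).$$

The set $C\setminus\{0\}$ is convex because $C$ is pointed. This proves (i).

For (ii), let $A\ni y_i\to\bar y\notin V$. Since $\bar y\in f(\Omega)$, some $x\in S(\bar y)$ has $f(x)\ne\bar y$. As $f\equiv y_i$ on $S(y_i)$ and $f$ is continuous, $d(x,S(y_i))$ cannot tend to $0$. $\square$

We use Hoffman's theorem [9] in the following form [6, Theorem 3C.3]: a multifunction whose graph is a polyhedron is Lipschitz on its domain with respect to the Hausdorff distance.

**LEMMA 3.2.** *Let $\psi:X\times\mathbb R^n\to\mathbb R_+$ be piecewise linear, let $T(y):=\{x:\psi(x,y)=0\}$, and let $g(x,y):=d(x,T(y))$. There are finitely many polyhedra $D_\nu\subset\mathbb R^n$ and Lipschitz functions $g_\nu:X\times D_\nu\to\mathbb R$ such that*

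$$\operatorname{dom}T=\bigcup_\nu D_\nu,\qquad g(x,y)=\min\{g_\nu(x,y):y\in D_\nu\}. \tag{3.1}$$

*Consequently, there is $\ell>0$ such that, for every $z\in X\times\operatorname{dom}T$,*

$$g(z)\le\ell(1+\|z\|)\quad\text{and}\quad g(z')\ge g(z)-\ell\|z'-z\|\ \text{ for all }z'\text{ sufficiently close to }z. \tag{3.2}$$

*Proof.* The graph of $T$ is a finite union of polyhedra, which are the graphs of multifunctions $T_\nu$. Take $D_\nu:=\operatorname{dom}T_\nu$ and $g_\nu(x,y):=d(x,T_\nu(y))$. Hoffman's theorem gives the Lipschitz property, and hence the first inequality in (3.2). The second holds because the $D_\nu$ are closed: if $y'$ is close to $y$, then every $D_\nu$ containing $y'$ also contains $y$. $\square$

**PROPOSITION 3.3.** *Let $\psi$ and $T$ be as in Lemma 3.2, and let $A\subset\operatorname{dom}T$ be finitely reverse convex. Then there is $K>0$ such that*

$$\min\{d(x,T(y)),\,d(y,\Sigma(T,A))\}\le K(1+\|x\|+\|y\|)\,\psi(x,y)\qquad\forall (x,y)\in X\times A.$$

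*Proof.* Let $Z:=X\times\operatorname{cl}A$. This is the closure of a finitely reverse convex set, and $Z\subset X\times\operatorname{dom}T$.

We first show that $g$ is upper semicontinuous relative to $Z$ at every $(x,\bar y)\in Z$ with $\bar y\notin\Sigma(T,A)$. Let $Z\ni(x_i,y_i)\to(x,\bar y)$ and $u\in T(\bar y)$. By (3.2), there are $y_i'\in A$ with $\|y_i'-y_i\|\le1/i$ and $g(u,y_i)\le g(u,y_i')+\ell/i$. Since $\bar y\notin\Sigma(T,A)$, the right side tends to $0$. Thus $\limsup_i g(x_i,y_i)\le\|x-u\|$, and we take the infimum over $u$.

Now let $z_0=(x,y)\in X\times A$, and take $\delta$ and $M$ from Proposition 2.4. If $\psi(z_0)>\delta$, then (3.2) gives

$$g(z_0)\le(\ell/\delta)(1+\|z_0\|)\psi(z_0).$$

Otherwise put $R:=M(1+\|z_0\|)\psi(z_0)$. If $d(y,\Sigma(T,A))\le R$, there is nothing more to prove. If $d(y,\Sigma(T,A))>R$, then $g$ is upper semicontinuous on $Z_0$ and satisfies (2.1). Since $g$ vanishes wherever $\psi$ does, Proposition 2.4 gives $g(z_0)\le\ell R$. $\square$

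When $C$ is not polyhedral, $\rho$ need not be piecewise linear. The next lemma overcomes this by applying Proposition 2.4 to a single ray of $C$.

**LEMMA 3.4.** *Let $A\subset V$ be finitely reverse convex, and let $r,\varepsilon>0$. There is $\gamma>0$ such that*

$$\|y-f(x)\|\le\gamma\,\rho(x,y)$$

*whenever $x\in rB_X$, $y\in A\cap rB$ and $d(y,\operatorname{cl}A\setminus V)\ge\varepsilon$.*

*Proof.* Otherwise there are such points $x_i,y_i$ with $\lambda_i:=\|y_i-f(x_i)\|>i\,\rho(x_i,y_i)$. Along a subsequence, the unit vectors $c_i:=(y_i-f(x_i))/\lambda_i$ converge to a unit vector $c$. Since $d(c_i,C)\le1/i$, we have $c\in C$.

Consider the set $Z:=X\times\operatorname{cl}A\times\mathbb R$ and the piecewise linear function

$$\psi(x,y,s):=\|y-f(x)-sc\|_1+p(x).$$

The points $z_i:=(x_i,y_i,\lambda_i)\in Z$ are bounded, and

$$\psi(z_i)=\lambda_i\|c_i-c\|_1+p(x_i)=o(\lambda_i).$$

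In particular $\psi(z_i)\to0$. For large $i$, Proposition 2.4 provides zeros $z_i'=(x_i',y_i',s_i')\in Z$ of $\psi$ with $\|z_i'-z_i\|=o(\lambda_i)$.

For large $i$ we then have $s_i'>0$ and $\|y_i'-y_i\|<\varepsilon$. The latter gives $y_i'\in V$. But $x_i'\in\Omega$ and $y_i'-f(x_i')=s_i'c\in C\setminus\{0\}$, a contradiction. $\square$

**THEOREM 3.5.** *Let $A$ be admissible.*

(i) *For each $r>0$ and $\varepsilon\in(0,1]$, there is $\kappa>0$ such that* (1.1) *holds for all $x\in rB_X$ and all $y\in A\cap rB$ with $d(y,\Sigma(A))\ge\varepsilon$.*

(ii) *If $\operatorname{cl}A\subset V$ or $C$ is polyhedral, then for each $r>0$ there is $\kappa_r>0$ such that*

$$\kappa_r\min\{d(x,S(y)),\,d(y,\Sigma(A))\}\le\rho(x,y)\qquad\forall x\in rB_X,\ \forall y\in A\cap rB. \tag{3.3}$$

*In this case one may take $\kappa=c_r\varepsilon$ in* (i), *with $c_r>0$ independent of $\varepsilon$.*

(iii) *If $C$ is polyhedral, there is $K>0$ such that*

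$$\min\{d(x,S(y)),\,d(y,\Sigma(A))\}\le K(1+\|x\|+\|y\|)\,\rho(x,y)\qquad\forall (x,y)\in X\times A.$$

*Proof.* First let $C=\{v:\langle a_l,v\rangle\ge0,\ l=1,\dots,m\}$ be polyhedral, and take

$$\psi(x,y):=\sum_{l=1}^m[\langle a_l,f(x)-y\rangle]_++p(x).$$

Then $T=S$, and $\psi$ is at most a constant multiple of $\rho$. Proposition 3.3 gives (iii), and hence (3.3).

Next let $C$ be arbitrary and $A\subset V$. Take $\psi(x,y):=\|y-f(x)\|_1+p(x)$, so that $T(y)=\Omega\cap f^{-1}(y)$. We have $T(y)\subset S(y)$ for all $y$, with equality on $A$. Hence $\Sigma(T,A)\subset\Sigma(A)$, and Proposition 3.3 yields

$$\min\{d(x,S(y)),\,d(y,\Sigma(A))\}\le K(1+2r)\,\psi(x,y)\qquad\forall x\in rB_X,\ \forall y\in A\cap rB.$$

If $\operatorname{cl}A\subset V$, Lemma 3.4 bounds $\psi$ by a constant multiple of $\rho$ at all these points, which proves (3.3). In general, Lemmas 3.1(ii) and 3.4 give such a bound at the points with $d(y,\Sigma(A))\ge\varepsilon$, with a constant that may depend on $\varepsilon$.

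Finally, in both cases (3.2) shows that $d(x,S(y))$ has an upper bound $b_r\ge1$ on $rB_X\times(A\cap rB)$. When $d(y,\Sigma(A))\ge\varepsilon$, we therefore have

$$\min\{d(x,S(y)),\,d(y,\Sigma(A))\}\ge(\varepsilon/b_r)\,d(x,S(y)).$$

This proves (i) and the last assertion of (ii). $\square$

We can now prove the main theorem.

**THEOREM 3.6.** *For an admissible set $A$, the following statements are equivalent.*

(i) $\Sigma(A)=\emptyset$.

(ii) (P) *has uniform bounded weak sharp minima on $A$.*

(iii) *For each $r>0$, there is $L>0$ such that $d(x,S(y'))\le L\|y-y'\|$ for all $y\in\mathbb R^n$, $x\in S(y)\cap rB_X$ and $y'\in A\cap rB$.*

(iv) *If $(x_i,y_i)$ is a bounded sequence in $X\times A$ and $\rho(x_i,y_i)\to0$, then $d(x_i,S(y_i))\to0$.*

*In particular, for every closed convex pointed cone $C$, problem* (P) *has uniform bounded weak sharp minima on $V$ if and only if $V$ is closed and $S$ is inner semicontinuous on $V$.*

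*Proof.* Theorem 3.5(i) gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(i) are immediate. If $x\in S(y)$, then $\rho(x,y')\le\|y-y'\|$ for every $y'$. This gives (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i). The last assertion follows from Lemma 3.1. $\square$

Under convex-likeness $V$ is closed [10, Theorem 4.2(i)], so Theorem 3.6 contains [10, Theorem 4.2(ii)] and its converse. By Lemma 3.1(i), it also contains [10, Theorems 3.4 and 3.5]. The next theorem is the nonconvex counterpart of the near uniformity statements in [10, Theorem 4.2], and it identifies the exceptional set exactly.

**THEOREM 3.7.** *A point $\bar y\in V$ has a neighborhood $O$ such that* (P) *has uniform bounded weak sharp minima on $V\cap O$ if and only if $\bar y\notin\operatorname{cl}\Sigma(V)$. These points form a relatively open and dense subset of $V$.*

*Proof.* Sufficiency follows from Theorem 3.5(i). Conversely, we may take $O$ open. The implications (ii)$\Rightarrow$(iv)$\Rightarrow$(i) of Theorem 3.6 do not use admissibility. They give $\Sigma(V\cap O)=\emptyset$, and hence $O\cap\Sigma(V)=\emptyset$.

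For density, let $O$ be an open set meeting $V$. We shrink $O$, keeping it open and meeting $V$, until it misses $\Sigma(V)$.

By Lemma 2.1, finitely many closed sets $\operatorname{cl}V_L$ cover $\operatorname{cl}V$. One of them contains a nonempty relatively open subset of $O\cap\operatorname{cl}V$. So we may assume that $O\cap\operatorname{cl}V\subset\operatorname{cl}V_L\subset L$. Then $O$ meets $V_L$, which is open in $L$. After a second shrinking, we have

$$\emptyset\ne O\cap\operatorname{cl}V\subset V_L\subset V.$$

Apply Lemma 3.2 to $\psi(x,y)=\|y-f(x)\|_1+p(x)$, for which $T=S$ on $V$. Choose a point of $V\cap O$ lying in as few of the sets $D_\nu$ as possible, and remove from $O$ all those $D_\nu$ that do not contain it. Now all points of $V\cap O$ lie in exactly the same sets $D_\nu$. By (3.1), each function $d(x,S(\cdot))$ is continuous on $V\cap O=O\cap\operatorname{cl}V$. Hence $O\cap\Sigma(V)=\emptyset$. $\square$

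The following examples show that the hypotheses above are needed and that the order $\varepsilon$ is sharp. Write $C_3:=\{y\in\mathbb R^3:y_3\ge(y_1^2+y_2^2)^{1/2}\}$.

**Example 3.1** (closedness is needed). Let $X=\mathbb R^3$, $C=C_3$, $f(x)=x$ and

$$\varphi_1(x)=\min\{\|x\|_1,\ |x_1-1|+|x_3-1|\}.$$

Then $\Omega$ consists of $0$ and the points $y_s=(1,s,1)$, $s\in\mathbb R$, and $V=\Omega\setminus\{y_0\}$. Since $S(y)=\{y\}$ on $V$, the mapping $S$ is Lipschitz there, and $\Sigma(V)=\{y_0\}$. For $s\neq0$,

$$\rho(0,y_s)\le\sqrt{1+s^2}-1\le s^2/2,\qquad d(0,S(y_s))\ge\sqrt2,\qquad d(y_s,\Sigma(V))=|s|.$$

Thus the bounded property fails on $V$. The estimate (3.3) fails as well, so the hypothesis of Theorem 3.5(ii) cannot be omitted.

**Example 3.2** (no polyhedral reduction exists). Let $X=\mathbb R^2\times\mathbb R\times\mathbb R$, let $f$ be the identity, and let

$$C=\bigl\{(u,t,s):\ \|u\|\le t,\ s\ge0,\ t\le\sqrt{s(t-\|u\|)}\bigr\},$$

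with the Euclidean norm on $\mathbb R^2$. This cone is closed and pointed. It is convex because the geometric mean is concave and nondecreasing. Take $\varphi_1(u,t,s)=\min\{\|u\|_1+|t|,\ |t-1|+|s|\}$. Then $\Omega$ is the union of the line $\{(0,0,s):s\in\mathbb R\}$ and the plane $\{(u,1,0):u\in\mathbb R^2\}$.

No point of the line is Pareto optimal, since $(0,0,1)\in C$. Distinct points of the plane are incomparable. The point $(u,1,0)$ is dominated by a point of the line exactly when $\|u\|<1$. Therefore

$$V=\{(u,1,0):\|u\|\ge1\}.$$

By Theorem 3.6, (P) has uniform bounded weak sharp minima on $V$. For a polyhedral cone, the Pareto optimal value set is a finite Boolean combination of half-spaces, so it cannot equal this set.

**Example 3.3** (the order $\varepsilon$ is sharp). We adapt the example in [10, Section 3]. Let $X=\mathbb R$, $C=\mathbb R^2_+$, $\varphi_1=0$ and $f(x)=\min\{x,0\}\,(1,-1)$. Then $V=\{(s,-s):s\le0\}$ is closed and $\Sigma(V)=\{0\}$. For $y=(-\varepsilon,\varepsilon)$, we have $\rho(1,y)=\varepsilon$ and $d(1,S(y))=1+\varepsilon$. So for $r\ge2$, any constant $\kappa$ in Theorem 3.5(i) is less than $\varepsilon$.

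**Example 3.4** (weak values and a non-polyhedral cone). Let $X=\mathbb R^2$, $C=C_3$, $\varphi_1=0$ and $f(a,b)=(a,b,a)$. Then $V_w=f(X)$ and $S(f(a,b))=(-\infty,a]\times\{b\}$, so $\Sigma(V_w)=\emptyset$. However, $x=(-1,s)$ gives $d(x,S(0))=|s|$ and $\rho(x,0)\le s^2/2$. Hence Theorem 3.6 does not extend to $V_w$ for arbitrary cones.

## 4. Uniform global weak sharp minima

For a piecewise linear function $\phi$, let $\phi^\infty(h):=\lim_{t\to0^+}t\phi(h/t)$, and define $f^\infty$ componentwise. Put

$$S^\infty(w):=\{h\in X:\ w-f^\infty(h)\in C,\quad \varphi_j^\infty(h)\le0\ \ (j=1,\dots,k)\}.$$

**Definition 4.1.** The mapping $S$ is *inner semicontinuous at infinity on $A$* if, whenever $t_i\to0^+$, $y_i\in A$ and $t_iy_i\to w$, one has $d(h,t_iS(y_i))\to0$ for all $h\in S^\infty(w)$.

This condition is also unchanged by the passage to $X/X_0$ made in Section 3.

**THEOREM 4.1.** *Let $A$ be admissible. Then* (P) *has uniform global weak sharp minima on $A$ if and only if $\Sigma(A)=\emptyset$ and $S$ is inner semicontinuous at infinity on $A$.*

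*In particular, for every closed convex pointed cone $C$, the global property holds on $V$ if and only if $V$ is closed and $S$ is inner semicontinuous both on $V$ and at infinity on $V$.*

*Proof.* Suppose that (1.1) holds on $X\times A$. Then $\Sigma(A)=\emptyset$ by Theorem 3.6. For $t_i,y_i,w,h$ as in Definition 4.1,

$$\kappa\,d(h,t_iS(y_i))\le t_i\,\rho(h/t_i,y_i)\longrightarrow d(w-f^\infty(h),C)+\sum_{j=1}^k[\varphi_j^\infty(h)]_+=0.$$

For the converse we homogenize the problem. By [14], every piecewise linear function on a finite-dimensional space has a finite representation

$$\phi(x)=\max_\alpha\min_{\beta\in I_\alpha}\bigl(\langle a_\beta,x\rangle+b_\beta\bigr).$$

Replacing each $b_\beta$ by $b_\beta t$ gives a piecewise linear function $\tilde\phi$ on $X\times\mathbb R$. It satisfies $\tilde\phi(tx,t)=t\phi(x)$ for $t>0$, and $\tilde\phi(h,0)=\phi^\infty(h)$. With $\widetilde C:=C\times\{0\}$, consider

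$$\widetilde C\text{-}\min\ (\tilde f(x,t),t)\quad\text{subject to}\quad\tilde\varphi_j(x,t)\le0,\quad j=1,\dots,k. \tag{4.1}$$

This problem has the form (P). Its solution mapping $\widetilde S$ and residual $\tilde\rho$ satisfy, for $t>0$,

$$\widetilde S(ty,t)=tS(y)\times\{t\},\qquad \widetilde S(w,0)=S^\infty(w)\times\{0\},\qquad \tilde\rho((tx,t),(ty,t))=t\rho(x,y). \tag{4.2}$$

Let $\widetilde A:=\{(ty,t):y\in A,\ t>0\}$, and write $A=\mathbb R^n\setminus\bigcup_jU_j$ with finitely many convex sets $U_j$. The complement of $\widetilde A$ is the union of the half-space $\{t\le0\}$ and the convex sets $\{(tu,t):u\in U_j,\ t>0\}$. So $\widetilde A$ is finitely reverse convex.

If $A\subset V$, then $\widetilde A$ consists of Pareto optimal values of (4.1), because only values with the same last coordinate are comparable. Otherwise $\widetilde C$ is polyhedral and $\widetilde A\subset\operatorname{dom}\widetilde S$. In either case $\widetilde A$ is admissible for (4.1).

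We claim that $\Sigma(\widetilde S,\widetilde A)=\emptyset$. Let $\widetilde A\ni(t_iy_i,t_i)\to(w,\tau)$ and $(h,\tau)\in\widetilde S(w,\tau)$. By (4.2), we must show that $d(h,t_iS(y_i))\to0$. If $\tau=0$, this is inner semicontinuity at infinity. If $\tau>0$, then $y_i\to w/\tau$ and $h/\tau\in S(w/\tau)$. Since $\Sigma(A)=\emptyset$, there are $x_i\in S(y_i)$ with $x_i\to h/\tau$, and then $t_ix_i\to h$. This proves the claim.

By Theorem 3.6, problem (4.1) has uniform bounded weak sharp minima on $\widetilde A$. Let $\kappa$ be a constant for $r=1$. Given $x\in X$ and $y\in A$, choose $t>0$ so small that $(tx,t)$ and $(ty,t)$ have norm at most $1$. Then (4.2) gives $\kappa\,t\,d(x,S(y))\le t\rho(x,y)$, which is (1.1). The last assertion follows from Lemma 3.1. $\square$

**Remark.** Both conditions hold on $V$ when $f$ is $C$-convex and the $\varphi_j$ are convex, so Theorem 4.1 recovers [10, Theorem 4.3]. Indeed, $V$ is then a finite union of polyhedra $Q$ [10, Theorem 4.2(i)]. The graph of $S|_Q$ is convex and is a finite union of polyhedra, so it is a polyhedron. Hence $S$ is Lipschitz on each $Q$, say with constant $L$, and $\Sigma(V)=\emptyset$.

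In Definition 4.1 we may pass to subsequences and assume that all $y_i$ lie in one $Q$. Then $w$ is a recession direction of $Q$. Fix $y_0\in Q$ and $x_0\in S(y_0)$. Convexity gives $x_0+h/t_i\in S(y_0+w/t_i)$, and so

$$d(h,t_iS(y_i))\le t_i\|x_0\|+L\|t_iy_0+w-t_iy_i\|\to0.$$

**Example 4.1** (the condition at infinity is needed). Let $X=\mathbb R$, $C=\mathbb R_+^2$, $f(x)=(|x|,-|x|)$ and $\varphi_1(x)=\min\{-x,1\}$. Then $V=\{y_s=(s,-s):s\ge0\}$ and $S(y_s)=\{s\}$, so the bounded property holds on $V$. Since $\rho(x,y_s)\ge|x|-s$, the global property also holds on each singleton $\{y_s\}$. Nevertheless, for $s\ge1$,

$$\rho(-s,y_s)=1,\qquad d(-s,S(y_s))=2s.$$

So the global property fails on $V$. The example also shows that the linear growth factor in Theorem 3.5(iii) cannot be lowered.

Finally, we determine when the Pareto optimal values are preserved by a strictly larger polyhedral cone. This is a nonconvex counterpart, for Pareto optimal values, of [10, Theorem 4.1]. For $D\subset\mathbb R^n$, let $D^\infty$ be the set of limits of sequences $t_iy_i$ with $t_i\to0^+$ and $y_i\in D$.

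**COROLLARY 4.2.** *Let $Y:=f(\Omega)$. The following statements are equivalent.*

(i) *$V$ is closed, and $Y^\infty\cap(w-C)=\{w\}$ for every $w\in V^\infty$.*

(ii) *There is $\kappa>0$ such that $\kappa\|y-z\|\le d(y-z,C)$ for all $y\in V$ and $z\in Y$.*

(iii) *There is a pointed polyhedral cone $\widehat C$ with $C\setminus\{0\}\subset\operatorname{int}\widehat C$ such that $V$ is also the set of Pareto optimal values with respect to $\widehat C$.*

*If $Y$ is bounded, these statements hold exactly when $V$ is closed.*

Statement (ii) is super efficiency [3] with a common constant; see [13] for a related notion of uniform efficiency.

*Proof.* Write $Y$ as a finite union of nonempty polyhedra $\{z:\langle a_{\nu l},z\rangle\le b_{\nu l}\text{ for all }l\}$, and put

$$\varphi(z):=\min_\nu\max_l\,(\langle a_{\nu l},z\rangle-b_{\nu l}).$$

Then $\{\varphi\le0\}=Y$ and $\{\varphi^\infty\le0\}=Y^\infty$. By Hoffman's theorem, $d(\cdot,Y)$ is at most a constant multiple of $[\varphi]_+$.

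Consider the problem $C\text{-}\min z$ subject to $\varphi(z)\le0$. Its Pareto optimal value set is $V$, and its solution mapping on $V$ is $y\mapsto\{y\}$. For this problem, the criterion of Theorem 4.1 is exactly (i). Its global property on $V$ clearly implies (ii). Conversely, applying (ii) to a point of $Y$ nearest to $z$ gives

$$\kappa\|y-z\|\le d(y-z,C)+(1+\kappa)\,d(z,Y)\qquad\forall y\in V,\ \forall z\in\mathbb R^n,$$

which implies the global property. Hence (i) and (ii) are equivalent.

If $C=\{0\}$, then (ii) and (iii) both hold trivially. Otherwise let $\Theta$ be a compact convex base of $C$. Assume (ii), and choose $\eta>0$ with $\eta<\kappa(d(0,\Theta)-\eta)$. Take a polytope $P$ with $\Theta\subset\operatorname{int}P$ and $P\subset\Theta+\eta B$. Then $\widehat C:=\mathbb R_+P$ is a pointed polyhedral cone, and each nonzero $v\in\widehat C$ satisfies $d(v,C)<\kappa\|v\|$. By (ii), every point of $V$ is Pareto optimal for $\widehat C$. The reverse inclusion holds because $C\subset\widehat C$. This proves (iii).

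Assume (iii). The unit vectors outside $\operatorname{int}\widehat C$ form a compact set disjoint from $C$, so their distance from $C$ is at least some $\kappa>0$. Since $y-z\notin\widehat C$ for distinct $y\in V$ and $z\in Y$, statement (ii) follows.

For the last assertion, note that $Y^\infty=\{0\}$ when $Y$ is bounded. $\square$

## 5. Conclusions

For piecewise linear data and any closed convex pointed ordering cone in $\mathbb R^n$, uniform weak sharp minima on the Pareto optimal value set are determined by qualitative conditions. The bounded property is equivalent to closedness together with inner semicontinuity, and the global property requires in addition inner semicontinuity at infinity. Convexity of the objective and constraints is not needed.

Two questions remain. Example 3.4 shows that weak Pareto optimal values under a non-polyhedral cone require a different criterion. Also, we have found the sharp order of the constant near the exceptional values when $V$ is closed or $C$ is polyhedral, but we have not computed its exact value, a problem raised in [10, Section 5].
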